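# The Error Exponent and the Collapse Threshold of the Joint MLE in Large-Scale Latent Class Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent class model for $N$ subjects, $J$ binary items and $L$ classes can be fitted by maximizing the likelihood over class memberships and item parameters together. Zeng, Gu and Xu (2023) bounded the error rate of this joint maximum likelihood estimator (joint MLE) by $J^{-1/2}$, up to logarithms, for well separated classes. We determine how the error actually behaves, in terms of the squared Hellinger separation $H$ of the classes. With no assumption at all, the error rate is $O_P\{(\log L+JL/N)/H\}$, and the order $1/H$ is attained. For classes of comparable size and $H\gg\log L+JL/N$, the error is exponentially small. If no single item separates two classes almost perfectly, the exponent is the Chernoff information, which is optimal even when the item parameters are known. Here $L$ may grow and the item parameters may equal $0$ or $1$. For fixed $L$ and item parameters bounded away from $0$ and $1$, the condition $H\gg J/N$ is also necessary, and we find a sharp threshold at the scale $H\asymp J/N$. Above it, we give the exact error exponent of the joint MLE. Below it, the joint MLE creates a cluster of bounded size and is inconsistent.

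## 1 Introduction

Latent class models (LCMs; Lazarsfeld and Henry, 1968) explain the dependence among a subject's responses by an unobserved class. In the fixed-effect formulation the memberships are parameters, and the natural estimator is the joint MLE. Estimators of this kind need not be consistent when the number of items is fixed (Neyman and Scott, 1948). Zeng, Gu and Xu (2023) proved that the joint MLE clusters consistently when both $N$ and $J$ grow, at a rate polynomial in $J$. Their theorem leaves two questions open.

The first question is whether the joint MLE is optimal. Lyu and Gu (2025) pointed out this question, and proved an exponential rate for a different estimator built from spectral clustering and sample splitting. Their result needs item parameters bounded away from $0$ and $1$, a singular value condition and a strong separation condition. The benchmark is the error of a classifier that knows the item parameters, whose exponent is the Chernoff information (Zhou and Amini, 2020; Dreveton et al., 2024).

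The second question is how many items the joint MLE can tolerate. Each item brings information about the memberships, but it also brings $L$ new parameters.

We address these questions with three theorems.

- Theorem 1 removes the boundedness and scaling assumptions of Zeng, Gu and Xu and gives a faster rate.
- Theorem 2 shows that the joint MLE attains the Chernoff exponent. It needs no spectral condition and no lower bound on the item parameters, and it allows many classes.
- Theorem 3 locates the breakdown of the joint MLE with its exact constant, and gives the exact error exponent up to that point.

Section 2 sets up the model. Section 3 states the results and compares them with earlier work, and Section 4 discusses their limits. The proofs are in Appendices 1–3.

## 2 The Fixed-Effect Latent Class Model

Let $L\ge2$ be known. The true parameters are $z^0\in[L]^N$ and $\theta^0\in[0,1]^{J\times L}$. The responses $R_{i,j}$ are independent Bernoulli variables with means $\theta^0_{j,z^0_i}$. The joint MLE $\hat z$ is any maximizer over $[L]^N$ of

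$$
\ell(z)=\max_{\theta\in[0,1]^{J\times L}}\sum_{i,j}\{R_{i,j}\log\theta_{j,z_i}+(1-R_{i,j})\log(1-\theta_{j,z_i})\}.
$$

The associated $\hat\theta$ consists of the within-cluster sample means.

We call $T_a=\{i:z^0_i=a\}$ a *class* and $S_a=\{i:z_i=a\}$ a *cluster* of $z$. Put $n_a=|T_a|\ge1$, $n=\min_a n_a$ and $\omega=\max_a n_a/n$. With $\operatorname{err}(S)=|S|-\max_a|S\cap T_a|$, define

$$
N_e(z)=\sum_a \operatorname{err}(S_a),\qquad d(z)=\min_{\varpi}\#\{i:\varpi(z_i)\ne z^0_i\},
$$

where $\varpi$ runs over the permutations of $[L]$. The first loss is the one used by Zeng, Gu and Xu. The second is stricter, and Appendix 1 shows that

$$
N_e(z)\le d(z)\le(1+\omega)N_e(z).\tag{1}
$$

Limits are taken as $N\to\infty$. All other quantities may depend on $N$ unless they are called fixed.

## 3 Clustering Error of the Joint MLE

We begin with the measures of separation. Let $p_{j,a}$ be the Bernoulli$(\theta^0_{j,a})$ mass function, let $D(\cdot\|\cdot)$ be the Bernoulli Kullback–Leibler divergence, and let $h^2(p,q)=\frac12\sum_{x\in\{0,1\}}(\sqrt{p(x)}-\sqrt{q(x)})^2$. Define

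$$
H_{a,b}=\sum_j h^2(p_{j,a},p_{j,b}),\qquad
\psi_{a,b}(t)=-\sum_j\log\sum_x p_{j,a}(x)^{1-t}p_{j,b}(x)^t,\qquad
C_{a,b}=\sup_{0<t<1}\psi_{a,b}(t).
$$

Put $H=\min_{a\ne b}H_{a,b}$, assumed positive, and $C=\min_{a\neq b}C_{a,b}$. The quantity $C$ is the Chernoff information. We have

$$
\tfrac12\|\theta^0_{\cdot,a}-\theta^0_{\cdot,b}\|^2\le H_{a,b}\le\psi_{a,b}(1/2)\le C_{a,b}.\tag{2}
$$

### 3.1 Arbitrary Class Sizes

**Theorem 1.** *For all $N,J,L,z^0,\theta^0$ and all $x>0$, with probability at least $1-e^{-x}$,*

$$
N_e(\hat z)\le \frac{8\,(N\log L+JL+x)}{H}.
$$

For comparison, let $M$ be the average of the $\mathbb E R_{i,j}$ and let $J\beta_J=\min_{a\ne b}\|\theta^0_{\cdot,a}-\theta^0_{\cdot,b}\|^2$. Theorem 3 of Zeng, Gu and Xu states that, for every $\eta>0$,

$$
\frac{N_e(\hat z)}{N}=o_P\left(\frac{(\log J)^{1+\eta}\sqrt{M\log L}}{\sqrt J\,\beta_J}\right).
$$

It assumes $J^{-\gamma}\le\theta^0_{j,a}\le1-J^{-\gamma}$, $MJ/\log L\to\infty$, $N/L\to\infty$ and $\sqrt{M/J}\,(N/L)^{1-\xi}\to\infty$, for some $\gamma,\xi>0$.

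By (2), Theorem 1 gives $O_P\{(\log L+JL/N)/(J\beta_J)\}$ without these assumptions. When they hold, the ratio of the new rate to the old one is at most $\sqrt{\log L/(MJ)}+(L/N)\sqrt{J/(M\log L)}$, which tends to zero.

An exponential rate is impossible without some condition on the class sizes.

**Proposition 1.** *Let $L=2$, $J=o(N)$, $H\to\infty$ and $\theta^0_{j,a}\in[\tau,1-\tau]$ for a fixed $\tau>0$. There is $c_\tau>0$ such that, if $n_2=\lfloor c_\tau N/H\rfloor$, then $\mathbb P\{N_e(\hat z)=n_2\}\to1$.*

### 3.2 The Chernoff Exponent

The next theorem uses two assumptions.

**Assumption 1.** $H\big/\big[\omega\{\log(N/n)+J/n\}\big]\to\infty$.

**Assumption 2.** For a fixed $\rho>0$, we have $|\theta^0_{j,a}-\theta^0_{j,b}|\le1-\rho$ for all $j,a,b$.

For classes of comparable size, Assumption 1 reads $H\gg\log L+JL/N$. Assumption 2 says that no single item separates two classes almost perfectly. It allows arbitrarily sparse responses and structural zeros.

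**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) We have $\mathbb E\,d(\hat z)/N\le e^{-(1-o(1))H}$.*

*(b) If Assumption 2 also holds, then*

$$
\mathbb E\,d(\hat z)/N\le e^{-(1-o(1))C}.
$$

*(c) Under the assumptions of (b), let $\tilde z$ be any estimator, possibly using $\theta^0$. Then $\mathbb E\,d(\tilde z)/N\ge e^{-(1+o(1))C}$ for some true labeling within Hamming distance $n/2$ of $z^0$.*

All labelings in (c) satisfy Assumption 1. The joint MLE therefore has the locally minimax exponent at each $\theta^0$ covered by (b). Markov's and Hoeffding's inequalities give the following consequence.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\liminf C/\log N>1$. Then $\mathbb P\{d(\hat z)=0\}\to1$. After relabeling, $\max_{j,a}|\hat\theta_{j,a}-\theta^0_{j,a}|=O_P(\sqrt{\log(JL)/n})$.*

### 3.3 The Collapse Threshold

We now drop every restriction on $J/N$, in the following standard setting.

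**Assumption 3.** $L$ is fixed and $H\to\infty$. For a fixed $\tau>0$, we have $n\ge\tau N$ and $\theta^0_{j,a}\in[\tau,1-\tau]$ for all $j,a$.

Two quantities compete. The first is the cost of merging classes. Let $\bar\theta_{j,S}$ be the average of $\theta^0_{j,z^0_i}$ over $i\in S$, and put

$$
\mathcal L(S)=\sum_{i\in S}\sum_jD(\theta^0_{j,z^0_i}\|\bar\theta_{j,S}).
$$

For a partition $\pi$ of $[L]$, put $\mathcal L(\pi)=\sum_{B\in\pi}\mathcal L(\bigcup_{a\in B}T_a)$. The smallest cost per freed cluster is

$$
G=\min_{\pi:\,|\pi|<L}\frac{\mathcal L(\pi)}{L-|\pi|}.
$$

The second quantity is the gain from spending a freed cluster on a few subjects. Let $g_m(\theta)=m\,\mathbb E D(Y/m\|\theta)$ with $Y\sim\mathrm{Bin}(m,\theta)$, and put

$$
\Gamma=\sup_{m\ge1}\max_a\sum_j\{g_m(\theta^0_{j,a})-\tfrac12\}.
$$

We show in Appendix 3 that $G\asymp NH$ and $\Gamma\asymp J$. Finally, define

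$$
\sigma^2_{a,b}=\frac J{n_a}+\frac J{n_b},\qquad
I_{a,b}=\max_{0\le t\le1}\Big\{\psi_{a,b}(t)-\frac{t^2\sigma^2_{a,b}}2\Big\},\qquad
I=\min_{a\ne b}I_{a,b},
$$

where the minimum is over ordered pairs.

**Theorem 3.** *Suppose Assumption 3 holds.*

*(a) If $\liminf G/\Gamma>1$, then $I\asymp H$ and*

$$
\mathbb E\,d(\hat z)/N=e^{-(1+o(1))I}.
$$

*(b) If $\limsup G/\Gamma<1$, there is a constant $m_0$ such that, with probability tending to one, $\hat z$ has a cluster of size at most $m_0$. On this event $N_e(\hat z)\ge\tau N-m_0$.*

*(c) Let $\check z$ maximize $\ell$ among labelings whose clusters all have size at least $\tau N$. Whatever the ratio $G/\Gamma$,*

$$
d(\check z)/N=O_P\big\{(1+\sqrt{J/N}+J/N^2)/H\big\}.
$$

**Corollary 2.** *Under Assumption 3, $\mathbb E\,d(\hat z)/N\le e^{-(1-o(1))C}$ holds if and only if $J=o(NH)$.*

As an example, take two classes of equal size, with $\theta^0_{j,1}=(1+\sqrt{\beta_J})/2$ and $\theta^0_{j,2}=(1-\sqrt{\beta_J})/2$. Let $J\beta_J\to\infty$ and $N\beta_J\to\alpha\in(0,\infty)$. Then $G\sim\alpha J/2$ and $\psi_{1,2}(t)\sim2J\beta_J\,t(1-t)$. Since $D(y\|\frac12)\le(2y-1)^2\log2$, we have $g_m(\frac12)\le\log2=g_1(\frac12)$, so $\Gamma\sim(\log2-\frac12)J$. Theorem 3 gives two cases.

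- If $\alpha<2\log2-1\approx0.386$, the joint MLE is inconsistent, however large $J$ is.
- If $\alpha>2\log2-1$, its error exponent is $(1+o(1))\,C\alpha/(1+\alpha)$.

The constrained estimator $\check z$ is consistent for every $\alpha>0$. The collapse is thus a defect of the unconstrained estimator, and the problem itself remains solvable.

### 3.4 Connections with Earlier Work

The closest result is Theorem 2 of Lyu and Gu (2025). In our notation it assumes bounded item parameters, $n\gtrsim N/L$, a full-rank $\theta^0$ and a singular value bound. Among other conditions, it also requires

$$
H\gg L^2(1+J/N)+JL^{3/2}\sqrt{(\log N)/N}.
$$

These conditions imply Assumptions 1 and 2. For instance, with fixed $L$ and $J=N$, they require $H\gg\sqrt{N\log N}$, whereas Theorem 2 requires $H\to\infty$. Their exponent is $\min_{a\neq b}\psi_{a,b}(1/2)$. It equals $C$ in symmetric cases and can otherwise be smaller by a constant factor, as when $\theta^0_{j,1}=0.1$ and $\theta^0_{j,2}=0.5$ for all $j$. Their method has the advantage of being computationally efficient.

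Zhou and Amini (2020) attain the Chernoff exponent in bipartite block models, where the columns are also clustered. Dreveton et al. (2024) study it for general mixtures. Their guarantee for Bregman hard clustering needs a good initial labeling and $C/J\to\infty$, which cannot hold under Assumption 2. Part (c) of Theorem 2 is a version of their lower bound, and we prove it only for completeness.

For Gaussian mixtures, Even, Giraud and Verzelen (2024) obtain exponential rates for exact $K$-means with many clusters, with an unspecified constant in the exponent. The Gaussian counterpart of the correction $\sigma^2_{a,b}$ appears in Ndaoud (2022) and Chen and Yang (2026). Chandra, Canale and Dunson (2023) show that Bayesian mixtures can give degenerate partitions when the dimension grows at fixed sample size. We know of no earlier exponent or sharp breakdown threshold for the joint MLE in LCMs.

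## 4 Discussion

For a fixed number of classes of comparable size and bounded item parameters, the joint MLE has three regimes. When $J\ll NH$, it matches the exponent of an oracle that knows the item parameters. When $J\asymp NH$ and $G$ exceeds $\Gamma$, it has the smaller exponent $I$. When $\Gamma$ exceeds $G$, it is inconsistent. A lower bound on the cluster sizes prevents this failure over a much wider range.

Our results concern the global maximizer of the likelihood, and we do not prove that any efficient algorithm finds it. We also leave open the boundary case $G/\Gamma\to1$, and the exact collapse threshold for sparse responses or growing $L$.

## Appendix 1: Proofs of Theorem 1 and Proposition 1

**Outline.** Step 1 bounds an exponential moment of the likelihood of one cluster. Step 2 deduces Theorem 1, Step 3 proves Proposition 1, and Step 4 proves (1).

In all appendices, $K$ and $c$ are positive constants that may change from line to line. Subscripts show what else they depend on.

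**Step 1.** For $S\subset[N]$, let $\hat\theta_{j,S}$ be the sample mean of item $j$ over $S$. Let $\hat p_{j,S}$ and $\bar p_{j,S}$ be the Bernoulli mass functions with means $\hat\theta_{j,S}$ and $\bar\theta_{j,S}$. Define

$$
\Phi_j(S)=\sum_{i\in S}\log\hat p_{j,S}(R_{i,j}),\qquad W_j(S)=\Phi_j(S)-\sum_{i\in S}\log p_{j,z^0_i}(R_{i,j}).
$$

As in Choi, Wolfe and Airoldi (2012) and Zeng, Gu and Xu (2023), we split off a divergence term. We have $W_j(S)=\kappa_j(S)+X_j(S)$, where

$$
\kappa_j(S)=|S|\,D(\hat\theta_{j,S}\|\bar\theta_{j,S}),\qquad X_j(S)=\sum_{i\in S}\log\frac{\bar p_{j,S}(R_{i,j})}{p_{j,z^0_i}(R_{i,j})}.
$$

These variables are almost surely finite, and they are zero for empty $S$. We write $W,\kappa,X$ for their sums over $j$. The difference $\ell(z)-\sum_aW(S_a)$ does not depend on $z$, and $W(T_a)\ge0$.

The Chernoff–Hoeffding bound (Hoeffding, 1963, Theorem 1) gives $\mathbb P\{\kappa_j(S)\ge x\}\le2e^{-x}$. Hence $\mathbb Ee^{\kappa_j(S)/2}\le3$, and by Jensen's inequality

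$$
\mathbb Ee^{u\kappa_j(S)}\le9^u\qquad(0\le u\le1/2).\tag{3}
$$

By the triangle inequality, at most one class $a$ has $\sum_jh^2(p_{j,a},\bar p_{j,S})<H/4$. Therefore

$$
\sum_{i\in S}\sum_jh^2(p_{j,z^0_i},\bar p_{j,S})\ge H\operatorname{err}(S)/4.\tag{4}
$$

Also, $\mathbb Ee^{X(S)/2}=\prod_{i\in S}\prod_j\{1-h^2(p_{j,z^0_i},\bar p_{j,S})\}$. The Cauchy–Schwarz inequality with (3) and (4) now gives

$$
\mathbb Ee^{W(S)/4}\le\exp\{J-H\operatorname{err}(S)/8\}.\tag{5}
$$

**Step 2.** The clusters of a fixed $z$ are independent, so (5) yields

$$
\mathbb P\Big\{\sum_aW(S_a)\ge y\Big\}\le\exp\{JL-HN_e(z)/8-y/4\}.\tag{6}
$$

Every maximizer has $\sum_aW(S_a)\ge\sum_aW(T_a)\ge0$. Taking $y=0$ and a union bound over the $L^N$ labelings proves Theorem 1. ∎

**Step 3.** Split the subjects by their response to item 1. Fit item 1 exactly, and use the parameters of class 1 for the other items. For this labeling,

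$$
\sum_aW(S_a)\ge\tau N+\sum_{i\in T_2}\sum_{j\ge2}\log\frac{p_{j,1}(R_{i,j})}{p_{j,2}(R_{i,j})}.
$$

The double sum has mean at least $-K_\tau n_2H$ and variance at most $K_\tau n_2H$. For small $c_\tau$, the right side therefore exceeds $\tau N/2$ with probability tending to one.

There are $e^{o(N)}$ labelings with a cluster of size at most $2n_2=o(N)$. By (6), with probability tending to one none of them reaches $\tau N/2$. Then both clusters of $\hat z$ have more than $2n_2$ members. Class 1 is the majority in both, so $N_e(\hat z)=n_2$. ∎

**Step 4.** The first inequality in (1) is immediate. For the second, assign a majority class to each nonempty cluster. Suppose $u$ classes are never assigned, so that $un\le N_e(z)$. Match each assigned class to one of its clusters, and match the remaining $u$ clusters arbitrarily. This adds at most $u\omega n\le\omega N_e(z)$ errors to $N_e(z)$. ∎

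## Appendix 2: Proof of Theorem 2

**Outline.** Step 1 writes likelihood differences in terms of one-step predictions. Step 2 bounds the gain from removing subjects from their own class. Step 3 bounds the gain from adding a subject to another class. Step 4 excludes labelings far from $z^0$. Step 5 treats the remaining labelings, using summation by parts to give each pair of classes its own Chernoff parameter. Step 6 proves the lower bound.

**Step 1.** Let $V$ have size $m\ge1$, and let $s_V(x)$ count the responses to item $j$ in $V$ that equal $x$. Define $\phi(s)=\exp\int_s^{s+1}\log y\,dy$. Since $\Phi_j(V)=\sum_xs_V(x)\log s_V(x)-m\log m$, for $i\notin V$ we have

$$
W_j(V\cup\{i\})-W_j(V)=\log\frac{q_{j,V}(R_{i,j})}{p_{j,z^0_i}(R_{i,j})},\qquad q_{j,V}(x)=\frac{\phi(s_V(x))}{\phi(m)}.\tag{7}
$$

Up to normalization, $q_{j,V}$ is the predictor of Roos and Rissanen (2008).

Superadditivity of the geometric mean and Jensen's inequality give $s+1/e\le\phi(s)\le s+1/2$. It follows that

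$$
1\le\sum_xq_{j,V}(x)\le1+\frac1m,\qquad|q_{j,V}(x)-\hat p_{j,V}(x)|\le\frac1{2m}.\tag{8}
$$

Put $f_{j,a}(V)=\sum_{i\in V}h^2(p_{j,z^0_i},p_{j,a})$ and $f_a(V)=\sum_jf_{j,a}(V)$.

**Lemma 1.** *Let $V_1,\dots,V_k$ be nonrandom sets of size at least $n/2$ with $f_{j,a}(V_r)\le f$. If $\lambda\geq0$ and $12\lambda k\le n$, then*

$$
\log\mathbb E\exp\Big\{\lambda\sum_{r\le k}h^2(q_{j,V_r},p_{j,a})\Big\}\le20\lambda\frac kn(1+f).
$$

*Proof.* Apply the triangle inequality along $q_{j,V},\hat p_{j,V},\bar p_{j,V},p_{j,a}$. Bound the three pieces by (8), by $2h^2\le D$, and by convexity of $h^2$. This gives

$$
h^2(q_{j,V},p_{j,a})\le3\{1+\kappa_j(V)+f_{j,a}(V)\}/|V|.
$$

Now use Hölder's inequality with $k$ equal exponents, and (3) with $u=6\lambda k/n$. ∎

**Step 2.** The next lemma holds for arbitrarily large $\lambda$, uniformly over $\theta^0$.

**Lemma 2.** *For each $\lambda>0$ there are $\delta_\lambda,K_\lambda>0$ with the following property. Let $U,A\subset T_a$ be disjoint and let $B\subset T_a^c$. Suppose $|U|\ge n/2$ and $|A|+|B|\le\delta_\lambda n$. Then $Y=W_j(U\cup B)-W_j(U\cup B\cup A)$ satisfies*

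$$
\log\mathbb Ee^{\lambda Y}\le K_\lambda\frac{|A|}n\{1+f_{j,a}(B)\}.
$$

*Proof.* Write $p=p_{j,a}$, $m=|U|$ and $k=|A|$. Add the members of $A$ one at a time, with responses $x_r$ and predictors $q_r$. Put $q_r'=\max(q_r,p/4)$. By (7), $Y=Y'+Y_0+Y_1$, where

$$
Y'=\sum_r\log\frac{p(x_r)}{q'_r(x_r)},\qquad Y_x=\sum_{r:\,x_r=x}\log_+\frac{p(x)}{4q_r(x)}.
$$

We first treat $Y'$. There is $K_1\ge4\lambda$, depending only on $\lambda$, such that

$$
y^{-4\lambda}\le1-4\lambda(y-1)+K_1(\sqrt y-1)^2\qquad(y\ge1/4).
$$

Put $y=q_r'(x)/p(x)$, multiply by $p(x)$ and sum over $x$. The multiplied inequality also holds when $p(x)=0$, since $K_1\ge4\lambda$. We have $\sum_xq'_r(x)\ge1$ and $h^2(q_r',p)\le h^2(q_r,p)$, so

$$
\mathbb E\big[\{p(x_r)/q'_r(x_r)\}^{4\lambda}\mid\text{past}\big]\le\exp\{2K_1h^2(q_r,p)\}.
$$

Hence $\mathbb E\exp\{4\lambda Y'-2K_1\sum_rh^2(q_r,p)\}\le1$. For small $\delta_\lambda$, Cauchy–Schwarz and Lemma 1 give

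$$
\log\mathbb Ee^{2\lambda Y'}\le20K_1(k/n)\{1+f_{j,a}(B)\}.
$$

We next treat $Y_x$. Put $\mu=mp(x)$ and $s=s_A(x)$. If $\delta_\lambda\le1/2$, then at the $l$-th occurrence of $x$ in $A$ we have $q_r(x)\ge\{s_U(x)+l/e\}/(2m)$. So $Y_x=0$ unless $s\ge1$ and $s_U(x)\le\mu/2$. The latter event is independent of $s$ and has probability at most $e^{-\mu/8}$.

Since $\sum_{l\ge1}\log_+(y/l)\le y$, for $0<\eta\le1$ we have

$$
Y_x\le\sum_{l\le s}\log_+(2\mu/l)\le\eta\mu+s\log(2/\eta).
$$

Take $\eta=\min\{1,1/(64\lambda)\}$ and $b=(2/\eta)^{4\lambda}$. For the binomial variable $s$, $\mathbb E[sb^s]\le bkp(x)e^{bkp(x)}$. Moreover $kp(x)=\mu k/m\le2\delta_\lambda\mu$. If $\delta_\lambda\le1/(64b)$, then

$$
\mathbb Ee^{4\lambda Y_x}\le1+e^{-\mu/16}\,\mathbb E[sb^s]\le1+b\frac km\mu e^{-\mu/32}\le1+K_\lambda\frac kn.
$$

Hölder's inequality with exponents $2,4,4$ finishes the proof. ∎

**Step 3.** We need a continuity property of the Chernoff coefficient.

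**Lemma 3.** *For each $\epsilon\in(0,1/2]$ there is $K_\epsilon$ such that, for all mass functions $p,p'$, all $q\ge0$ and all $t\in[\epsilon,1-\epsilon]$,*

$$
\sum_xp^{1-t}q^t\le\sum_xp^{1-t}(p')^t+t\Big(\sum_xq-1\Big)+\epsilon h^2(p,p')+K_\epsilon h^2(q,p').
$$

*Proof.* Let $F_t(u,v)=(1-t)u^2+tv^2-u^{2-2t}v^{2t}$. It suffices to show, for $u,v,w\ge0$, that

$$
F_t(u,v)-F_t(u,w)\le\tfrac\epsilon2(u-v)^2+\tfrac{K_\epsilon}2(v-w)^2.
$$

The AM–GM inequality gives $0\le F_t\le F_t+F_{1-t}\le(u-v)^2$. This settles the case $|v-w|\ge\eta|u-v|$, with $K_\epsilon=2/\eta^2$.

In the other case, scale so that $\max(u,v)=1$. The ratio $F_t(u,v)/(u-v)^2$ extends to a continuous function on $[\epsilon,1-\epsilon]\times([0,\infty)^2\setminus\{0\})$. For small $\eta=\eta(\epsilon)$, uniform continuity shows that replacing $v$ by $w$ changes this ratio by at most $\epsilon/4$. Also $(u-w)^2\ge(1-2\eta)(u-v)^2$. The left side is thus at most $(\epsilon/4+2\eta)(u-v)^2$, and we take $\eta\le\epsilon/8$. ∎

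Put $C^*_{a,b}=H_{a,b}$ for part (a) and $C^*_{a,b}=C_{a,b}$ for part (b), and let $C^*=\min_{a\ne b}C^*_{a,b}$. In part (b), constants may depend on $\rho$.

We claim that for each $\epsilon\in(0,1/2]$ there are numbers $t_{a,b}\in(0,1)$ with the following property. Let $a\ne b$, $|V|\ge n/2$, $i\in T_a\setminus V$ and $\xi=W(V\cup\{i\})-W(V)$. Then

$$
\log\mathbb E\big[e^{t_{a,b}\xi}\mid\text{all rows but }i\big]\le-(1-\epsilon)C^*_{a,b}+K_\epsilon\Delta_b(V),\tag{9}
$$

where $\Delta_b(V)=J/n+\sum_jh^2(q_{j,V},p_{j,b})$.

By (7), the conditional expectation of $e^{t\xi}$ is $\prod_j\sum_xp_{j,a}^{1-t}q_{j,V}^t$. For part (a), take $t_{a,b}=1/2$ and use Lemma 3, (8) and $\log y\le y-1$.

For part (b), put $\epsilon'=\epsilon\rho/2$. The function $\psi_{a,b}$ is concave and nonnegative on $(0,1)$. So some $t_{a,b}\in[\epsilon',1-\epsilon']$ has $\psi_{a,b}(t_{a,b})\ge(1-\epsilon')C_{a,b}$. Assumption 2 gives

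$$
\sum_xp_{j,a}^{1-t}p_{j,b}^t\ge\sum_x\min(p_{j,a},p_{j,b})\ge\rho.\tag{10}
$$

Apply Lemma 3 with $\epsilon'$, and use $\log(y+y')\le\log y+y'/\rho$ for $y\ge\rho$ and $y'\ge0$. Since $H_{a,b}\le C_{a,b}$, this proves (9).

Concavity and (10) also give $C_{a,b}\le2\psi_{a,b}(1/2)\le2H_{a,b}/\rho$. Thus $C^*\asymp H$ in both parts.

**Step 4.** Fix $z$, labeled so that its Hamming distance from $z^0$ is $d=d(z)$. Put $U_a=S_a\cap T_a$ and $k_a=|S_a\triangle T_a|$, so that $\sum_ak_a=2d$. Let $\delta_0$ be a small absolute constant, and define

$$
(\mathrm{In}_a,\mathrm{Out}_a)=\begin{cases}\big(W(S_a)-W(U_a),\ W(U_a)-W(T_a)\big),&k_a\le\delta_0n,\\ \big(W(S_a),\ -W(T_a)\big),&k_a>\delta_0n.\end{cases}
$$

Then $\ell(z)-\ell(z^0)=\sum_a(\mathrm{In}_a+\mathrm{Out}_a)$. We claim that

$$
\mathbb Ee^{\mathrm{In}_a/4}\le\exp\{KJk_a/n-H\operatorname{err}(S_a)/8\},\qquad\mathbb Ee^{\mathrm{Out}_a/4}\le\exp(KJk_a/n).\tag{11}
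$$

If $k_a>\delta_0n$, this follows from (5) and $W(T_a)\ge0$. If $k_a\le\delta_0n$, the second bound is Lemma 2 with $B=\emptyset$. For the first bound, add the members of $S_a\setminus U_a$ one at a time, and let $V_r$ be the set before the $r$-th addition. The part (a) version of (9), with $\epsilon=1/2$, gives

$$
\mathbb E\exp\Big\{\mathrm{In}_a/2+f_a(S_a)/2-K\sum_r\Delta_a(V_r)\Big\}\le1.
$$

By Cauchy–Schwarz and Lemma 1,

$$
\log\mathbb Ee^{\mathrm{In}_a/4}\le-f_a(S_a)/4+K(k_a/n)\{J+f_a(S_a)\}.
$$

Since $f_a(S_a)\ge H\operatorname{err}(S_a)$, this proves (11) for small $\delta_0$.

The $\mathrm{In}_a$ are independent of one another, and so are the $\mathrm{Out}_a$. By Cauchy–Schwarz, (1) and Assumption 1, for large $N$,

$$
\mathbb P\{\ell(z)\ge\ell(z^0)\}\le\exp\{KJd/n-HN_e(z)/16\}\le\exp\{-Hd/(64\omega)\}.
$$

We count labelings by distance, as in Zhang and Zhou (2016). At most $(eNL/d)^d$ lie at Hamming distance $d$. Fix $\delta>0$. Since $L\le N/n$, this number is $e^{o(Hd/\omega)}$ uniformly over $d\ge\delta n$. Hence, for large $N$,

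$$
\mathbb P\{d(\hat z)\ge\delta n\}\le2\exp\{-\delta nH/(128\omega)\}\le e^{-C^*}.\tag{12}
$$

The last inequality uses $n/\omega\to\infty$, which follows from $H\le J$ and Assumption 1.

**Step 5.** Fix $\epsilon\in(0,1/3)$. Let $z$ be at Hamming distance $d$ from $z^0$, where $1\le d\le\delta n$. List its wrongly labeled subjects $i_1,\dots,i_d$ so that the numbers $t_r=t_{z^0_{i_r},z_{i_r}}$ are nondecreasing, and put $t_0=0$.

Let $z^{(s)}$ agree with $z$ on $i_1,\dots,i_s$ and with $z^0$ elsewhere. Its $a$-th cluster is $V_a^s\cup A_a^s$, where

$$
V_a^s=U_a\cup\{i_r:r\le s,\ z_{i_r}=a\},\qquad A_a^s=\{i_r\in T_a:r>s\}.
$$

Put $V_r=V^{r-1}_{z_{i_r}}$ and $\xi_r=W(V_r\cup\{i_r\})-W(V_r)$. Then

$$
\ell(z)-\ell(z^{(s)})=\sum_{r>s}\xi_r+Y^s,\qquad Y^s=\sum_a\{W(V_a^s)-W(V_a^s\cup A_a^s)\}.
$$

If $z$ maximizes $\ell$, each of these differences is nonnegative. Multiply by $t_{s+1}-t_s\ge0$ and sum over $0\le s<d$ to get

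$$
\sum_rt_r\xi_r+Y\ge0,\qquad Y=\sum_{s<d}(t_{s+1}-t_s)Y^s.\tag{13}
$$

Let $\mathcal C=\sum_rC^*_{z^0_{i_r},z_{i_r}}$. Then $\mathcal C\ge dC^*$ and $\mathcal C\ge\sum_af_a(S_a)$. Let $\Delta=K_\epsilon\sum_r\Delta_{z_{i_r}}(V_r)$, with $K_\epsilon$ from (9). Reveal the correctly labeled rows first, and then $i_1,\dots,i_d$ in order. By (9),

$$
\mathbb E\exp\Big\{\sum_rt_r\xi_r+(1-\epsilon)\mathcal C-\Delta\Big\}\le1.\tag{14}
$$

Take $\lambda=2/\epsilon$. Apply Lemma 1 to $\Delta$ and Lemma 2 to each $Y^s$, using independence across items and clusters. The weights in $Y$ sum to at most one, so Hölder's inequality carries the bound from the $Y^s$ to $Y$. For small $\delta=\delta(\epsilon)$ and large $N$, we obtain

$$
\max\{\log\mathbb Ee^{\lambda\Delta},\ \log\mathbb Ee^{\lambda Y}\}\le K'_\epsilon(Jd/n+\delta\,\mathcal C)\le\mathcal C.
$$

So each of $\Delta$ and $Y$ exceeds $\epsilon\mathcal C$ with probability at most $e^{-\mathcal C}$. If neither does and (13) holds, the exponent in (14) is at least $(1-3\epsilon)\mathcal C$. Therefore

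$$
\mathbb P(z\text{ maximizes }\ell)\le3\exp\{-(1-3\epsilon)C^*d\}.
$$

Put $\alpha=eNLe^{-(1-3\epsilon)C^*}$. Counting labelings and using (12),

$$
\mathbb E\,d(\hat z)\le2\alpha+\sum_{d>2\alpha}3d(\alpha/d)^d+Ne^{-C^*}\le8\alpha+Ne^{-C^*}.
$$

Since $\log L=o(C^*)$ and $\epsilon$ is arbitrary, parts (a) and (b) follow.

**Step 6.** We use the usual reduction to testing (see Dreveton et al., 2024). Choose $a,b$ with $C_{a,b}=C$, and let $P_a,P_b$ be the two laws of a response vector. Give $\lfloor n/2\rfloor$ members of $T_a$ independent uniform labels in $\{a,b\}$, and keep the other labels.

Between two labelings of this family, the identity is an optimal permutation. Replacing $\tilde z$ by the nearest member of the family at most doubles its loss. Its average risk is therefore at least

$$
\tfrac14\lfloor n/2\rfloor\sum\min(P_a,P_b).
$$

Fix $\epsilon\in(0,1/2)$, and let $t$ maximize $\psi=\psi_{a,b}$ on $[\epsilon,1-\epsilon]$. Let $\mathbb E_t$ refer to the law proportional to $P_a^{1-t}P_b^t$. Put $Z=\log(P_b/P_a)$ and $\varphi(y)=\max\{ty,(t-1)y\}$. By Jensen's inequality,

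$$
\sum\min(P_a,P_b)=e^{-\psi(t)}\,\mathbb E_te^{-\varphi(Z)}\ge\exp\big\{-C-\varphi(\mathbb E_tZ)-\sqrt{\operatorname{Var}_tZ}\big\}.
$$

Here $\mathbb E_tZ=-\psi'(t)$, which is zero if $t$ is interior. If $t=\epsilon$, concavity and nonnegativity give $0\le-\psi'(t)\le C/(1-\epsilon)$. The case $t=1-\epsilon$ is symmetric. In every case $\varphi(\mathbb E_tZ)\le2\epsilon C$.

Finally, (10) and the inequality $y^t\log^2y\le K_\epsilon(\sqrt y-1)^2$ give $\operatorname{Var}_tZ\le K_\epsilon C$. Since $\log(N/n)=o(C)$, part (c) follows. ∎

## Appendix 3: Proofs of Theorem 3 and Corollary 2

**Outline.** Step 1 computes the mean of $W(S)$, and Step 2 bounds its fluctuations. Step 3 proves parts (b) and (c), and consistency in part (a). Step 4 approximates the likelihood near $z^0$ by a sum of individual margins. Step 5 finds the tails of one margin, and Step 6 converts them into the error exponent. Step 7 proves Corollary 2. Constants may depend on $\tau$ and $L$.

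**Step 1.** Let $\theta\in[\tau,1-\tau]$, $v=\theta(1-\theta)$ and $\theta+u\in[0,1]$. Then

$$
D(\theta+u\|\theta)=\frac{u^2}{2v}-\frac{(1-2\theta)u^3}{6v^2}+\frac{(1-3v)u^4}{12v^3}+O(|u|^5).
$$

Inserting binomial moments gives the classical expansion (Harris, 1975)

$$
g_m(\theta)=\frac12+\frac{1-v}{12vm}+O(m^{-3/2}).
$$

Hence $\Gamma\asymp J$, and the supremum defining $\Gamma$ is attained at some $m\le K$.

Now let $|S|=m\ge1$, and take $\theta=\bar\theta_{j,S}$ and $u=\hat\theta_{j,S}-\theta$. We have $m\mathbb Eu^2=v-m^{-1}\sum_{i\in S}(\theta^0_{j,z^0_i}-\theta)^2$, while $\mathbb Eu^3$ and $\mathbb Eu^4$ are $O(m^{-2})$. Since $\mathbb EX(S)=-\mathcal L(S)$, Pinsker's inequality gives

$$
-K\frac{J+\mathcal L(S)}m\le\mathbb EW(S)-\frac J2+\mathcal L(S)\le K\frac Jm.\tag{15}
$$

For small sets we need another bound. Let $\mathrm{Ent}$ be the binary entropy, and let $B_m(\theta)=\mathbb E\,\mathrm{Ent}(\mathrm{Bin}(m,\theta)/m)$. Then $g_m=m(\mathrm{Ent}-B_m)$. The function $B_m$ is concave, being a Bernstein polynomial of a concave function.

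Among sums of $m$ independent Bernoulli variables with a given mean, the binomial minimizes the expectation of a strictly concave function (Hoeffding, 1956, Theorem 3). So

$$
m\,\mathbb E\,\mathrm{Ent}(\hat\theta_{j,S})\ge mB_m(\bar\theta_{j,S})\ge\sum_{i\in S}B_m(\theta^0_{j,z^0_i}).
$$

Also $\mathbb EW_j(S)=\sum_{i\in S}\mathrm{Ent}(\theta^0_{j,z^0_i})-m\,\mathbb E\,\mathrm{Ent}(\hat\theta_{j,S})$. It follows that

$$
\mathbb EW(S)\le\frac1m\sum_{i\in S}\sum_jg_m(\theta^0_{j,z^0_i})\le\frac J2+\Gamma.\tag{16}
$$

The final bound is trivially true for empty $S$.

By (4) and $D\ge2h^2$,

$$
\mathcal L(S)\ge H\operatorname{err}(S)/2.\tag{17}
$$

Thus $G\ge nH/2$. Merging the closest two classes shows that $G\le KNH$.

**Step 2.** The variable $\kappa(S)$ is a sum of $J$ independent, uniformly sub-exponential terms. The variable $X(S)$ is affine in the responses, and its squared coefficients sum to at most $K\mathcal L(S)$. By the Bernstein and Hoeffding inequalities, with probability at least $1-4\cdot2^Ne^{-x}$,

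$$
|W(S)-\mathbb EW(S)|\le K\Big(\sqrt{x\{J+\mathcal L(S)\}}+x\Big)\quad\text{for all }S\subset[N].\tag{18}
$$

For every $\eta>0$, the right side is at most $\eta\mathcal L(S)+K_\eta(\sqrt{xJ}+x)$.

**Step 3.** *Part (c).* Take $x=N$. The labeling $z^0$ satisfies the size constraint. By (15) and (18), the clusters $S_a$ of $\check z$ satisfy

$$
0\le\ell(\check z)-\ell(z^0)\le-\tfrac12\sum_a\mathcal L(S_a)+K(J/N+\sqrt{NJ}+N).
$$

Now apply (17) and (1).

*Part (b).* Here $NH=O(J)$, so $N=o(J)$. Take $x=N$. Let $\pi$ attain $G$, put $u=L-|\pi|$, and let $(m,a)$ attain $\Gamma$. Form $u$ clusters of $m$ subjects from class $a$, and group all other subjects according to $\pi$.

The mean $\bar\theta_{j,S}$ minimizes $q\mapsto\sum_{i\in S}D(\theta^0_{j,z^0_i}\|q)$, so $\mathcal L$ does not increase when subjects are removed. By (15) and (18), this labeling has

$$
\sum_bW(S_b)\ge LJ/2+u(\Gamma-G)-o(J)\ge LJ/2+cJ.
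$$

Every labeling whose clusters all have more than $m_0$ members satisfies

$$
\sum_bW(S_b)\le LJ/2+KJ/m_0+o(J).
$$

For a large constant $m_0$, no such labeling is a maximizer. So $\hat z$ has a cluster of size at most $m_0$. Some class is not the chosen majority class of any of the other $L-1$ clusters, and hence $N_e(\hat z)\ge n-m_0$.

*Consistency in part (a).* Here $J=O(G)$. Take $x=N+H\sqrt N$, so that $\sqrt{xJ}+x=o(G)$. Fix $\eta\in(0,1/2)$ and a large constant $m_0$.

Suppose $\hat z$ has $u$ clusters of size at most $m_0$. Let $\mathcal L'$ be the sum of $\mathcal L(S)$ over its other clusters, which we call large. A small cluster has $\mathcal L(S)\le Km_0J$, so (16) and (18) give $W(S)\le J/2+\Gamma+o(G)$. Apply (15) and (18) to the large clusters and to the true classes. If $m_0=m_0(\eta)$ is large enough, then

$$
0\le\ell(\hat z)-\ell(z^0)\le u\Gamma-(1-\eta)\mathcal L'+\eta G+o(G).\tag{19}
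$$

Send each class $a$ to the large cluster $S$ that minimizes $\sum_jD(\theta^0_{j,a}\|\bar\theta_{j,S})$. This defines a partition $\pi$ with at most $L-u$ blocks. At least $n_a-Lm_0$ members of class $a$ lie in large clusters. By the minimizing property of the mean,

$$
\mathcal L'\ge(1-Lm_0/n)\,\mathcal L(\pi)\ge(1-o(1))\,uG.
$$

Since $\liminf G/\Gamma>1$, (19) forces $u=0$ when $\eta$ is small. Then $\mathcal L'\le3\eta G$, and (17) and (1) give $d(\hat z)\le K\eta N$. Thus, for every fixed $\delta>0$ and large $N$,

$$
\mathbb P\{d(\hat z)>\delta n/2\}\le4e^{-H\sqrt N}.\tag{20}
$$

**Step 4.** In Steps 4–6 we assume only $J=O(NH)$, except where (20) is invoked. Constants may depend on this bound. By concavity and (2), $\psi_{a,b}(t)\ge2tH_{a,b}$ for $t\in[0,1/2]$. Since $\sigma^2_{a,b}\le KH_{a,b}$ and $C_{a,b}\le KH_{a,b}$, we get $I_{a,b}\asymp H_{a,b}$.

Let $\mathcal G_j$ be the event that $|\hat\theta_{j,T_a}-\theta^0_{j,a}|\le\tau/2$ for all $a$. Then $\mathbb P(\mathcal G_j^c)\le Ke^{-cN}$. For $i\in T_a$ and $b\ne a$, define the margin

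$$
\Lambda_{i,b}=\sum_j\mathbf 1_{\mathcal G_j}\Big\{\log\frac{\hat p_{j,T_b}(R_{i,j})}{\hat p_{j,T_a}(R_{i,j})}+\frac1{2n_a}+\frac1{2n_b}\Big\}.
$$

Chen and Yang (2026) use a Gaussian margin with a similar bias correction. Put

$$
\mathcal H(z)=\sum_{i:\,z_i\ne z^0_i}H_{z^0_i,z_i},\qquad Q(z)=\ell(z)-\ell(z^0)-\sum_{i:\,z_i\ne z^0_i}\Lambda_{i,z_i},\qquad d_0=Ne^{-2I}.
$$

**Lemma 4.** *For each $\epsilon>0$ there is $\delta>0$ such that, for large $N$ and with probability at least $1-e^{-2I}$,*

$$
|Q(z)|\le\epsilon\{\mathcal H(z)+d_0\}
$$

*for all $z$ within Hamming distance $\delta n$ of $z^0$.*

*Proof.* Fix $z$ at Hamming distance $d$, where $1\le d\le\delta n$. Write $Q(z)=\sum_jQ_j$ as a sum of independent item contributions.

Fix $j$ and $a$. Put $\theta=\theta^0_{j,a}$, $v=\theta(1-\theta)$, $\hat\theta=\hat\theta_{j,T_a}$ and $u=\hat\theta-\theta$. Put also $m=|S_a|$, $k=|S_a\triangle T_a|$ and $f=f_{j,a}(S_a)$. Labels with $k=0$ contribute nothing. Let $\sum^\pm$ denote the sum over $S_a\setminus T_a$ minus the sum over $T_a\setminus S_a$, and let

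$$
w=\sum\nolimits^\pm(R_{i,j}-\hat\theta),\qquad\zeta=\sum\nolimits^\pm(R_{i,j}-\mathbb ER_{i,j}).
$$

On $\mathcal G_j$,

$$
\Phi_j(S_a)-\Phi_j(T_a)=\sum\nolimits^\pm\log\hat p_{j,T_a}(R_{i,j})+mD(\hat\theta+w/m\,\|\,\hat\theta).
$$

So on $\mathcal G_j$ we have $Q_j=\sum_aQ_{j,a}$, where

$$
Q_{j,a}=mD(\hat\theta+w/m\,\|\,\hat\theta)-\frac k{2n_a}=\frac{w^2}{2n_av}\{1+O(\delta+|u|)\}-\frac k{2n_a}.
$$

We use four elementary bounds, the last of which relies on $|\zeta|\le k$:

$$
(w-\zeta)^2\le4kf+2k^2u^2,\qquad|\mathbb E\zeta^2-kv|\le\sqrt{2kf},
$$

$$
|w^2-\zeta^2|\le\sqrt\delta\,\zeta^2+2(w-\zeta)^2/\sqrt\delta,\qquad|u|\zeta^2\le\sqrt\delta\,\zeta^2+k^2u^2/\sqrt\delta.
$$

Since $1\le k\le\delta n$, they give

$$
Q_{j,a}=\frac{\zeta^2-\mathbb E\zeta^2}{2n_av}+O\Big\{\sqrt\delta\Big(\frac{\zeta^2}n+ku^2+\frac kn+f\Big)\Big\}.
$$

By Hoeffding's inequality, $\zeta^2/k$ and $nu^2$ are uniformly sub-exponential. Each such variable $Z$ satisfies $\log\mathbb Ee^{sZ}\le Ks$ and $\log\mathbb Ee^{\pm s(Z-\mathbb EZ)}\le Ks^2$ for $0\le s\le c$. Fix $\lambda>0$ and take $\delta$ small. Hölder's inequality over the at most $3L$ random terms yields

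$$
\mathbb E[e^{\pm\lambda Q_j};\mathcal G_j]\le\exp\Big[K_\lambda\sqrt\delta\,\Big\{\frac dn+\sum_af_{j,a}(S_a)\Big\}\Big].
$$

Off $\mathcal G_j$, we have $Q_j=\sum_a\{\Phi_j(S_a)-\Phi_j(T_a)\}$. The function $y\log y$ is Hölder continuous of order $1/2$ on $[0,1]$. Applying this to the counts divided by $N$ gives $|Q_j|\le K\sqrt\delta N$. Thus $\mathbb E[e^{\pm\lambda Q_j};\mathcal G_j^c]\le\sqrt\delta/n$ for small $\delta$ and large $N$. Multiplying over $j$, for small $\delta$,

$$
\log\mathbb Ee^{\pm\lambda Q(z)}\le K_\lambda\sqrt\delta\,\{Jd/n+\mathcal H(z)\}\le\mathcal H(z).
$$

If $\lambda\epsilon\ge1$, the claimed bound therefore fails for this $z$ with probability at most $2\exp\{-(\lambda\epsilon-1)Hd-d_0\}$.

Since $d\log(ed_0/d)\le d_0$, at most $\exp\{d(2I+\log L)+d_0\}$ labelings lie at distance $d$. As $I\le KH$, a large constant $\lambda$ and a union bound finish the proof. ∎

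**Step 5.** Let $i\in T_a$, and condition on $R_{i,j}=x$. For $l\in\{a,b\}$, put

$$
u_l=\hat p_{j,T_l}(x)/p_{j,l}(x)-1,\qquad r_l=1/p_{j,l}(x)-1.
$$

The variables $u_a$ and $u_b$ are independent, with

$$
\mathbb Eu_b=0,\qquad\mathbb Eu_a=\frac{r_a}{n_a},\qquad\mathbb Eu_l^2=\frac{r_l}{n_l}+O(n^{-2}),\qquad\mathbb E|u_l|^3=O(n^{-3/2}).
$$

On $\mathcal G_j$ we have $|u_l|\le1/2$. Taylor expansion gives, uniformly over bounded $t$,

$$
\mathbb E[(1+u_b)^t(1+u_a)^{-t};\mathcal G_j]=1+\frac{t^2-t}2\Big(\frac{r_a}{n_a}+\frac{r_b}{n_b}\Big)+O(n^{-3/2}).
$$

Under weights proportional to $p_{j,a}(x)^{1-t}p_{j,b}(x)^t$, each $r_l$ has average $1+O(|\theta^0_{j,a}-\theta^0_{j,b}|)$. The constant in the definition of $\Lambda_{i,b}$ cancels the term linear in $t$. The event $\mathcal G_j^c$ contributes an exponentially small amount. Summing logarithms over $j$,

$$
\log\mathbb Ee^{t\Lambda_{i,b}}=-\psi_{a,b}(t)+\frac{t^2\sigma^2_{a,b}}2+O\Big(\frac{\sqrt{JH_{a,b}}}n+\frac J{n^{3/2}}\Big).\tag{21}
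$$

The error term is $o(H_{a,b})$. We deduce that, for each small fixed $\gamma>0$ and large $N$,

$$
\mathbb P(\Lambda_{i,b}\ge-\gamma H_{a,b})\le e^{-(1-K\gamma)I_{a,b}},\qquad\mathbb P(\Lambda_{i,b}\ge\gamma H_{a,b})\ge e^{-(1+K\gamma)I_{a,b}}.\tag{22}
$$

The first bound is Markov's inequality applied to (21).

For the second, let $\chi_N(t)=\{t^2\sigma^2_{a,b}/2-\psi_{a,b}(t)\}/H_{a,b}$. On each compact interval, $\chi_N''$ lies between two positive constants. Also $\chi_N(0)=0\le\chi_N(1)\le K$, and the minimum $-I_{a,b}/H_{a,b}$ is attained in $(0,1)$. So every subsequence has a further subsequence along which $\chi_N$ converges locally uniformly to a finite differentiable convex function $\chi$, with $\chi'(2)\ge c$.

The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) states that a finite differentiable limit of the scaled cumulant generating functions implies a large deviation principle. It applies here to $\Lambda_{i,b}/H_{a,b}$, with speed $H_{a,b}$ and rate function the Legendre transform $\chi^*$. We have $\chi^*(0)=\lim I_{a,b}/H_{a,b}$, and $\chi^*(y)\le\chi^*(0)+2y$ for $0\le y\le c$. This proves the second bound.

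**Step 6.** Fix a small $\gamma>0$. Apply Lemma 4 with $\epsilon=\gamma/8$, and work on its event. Suppose first that $d(\hat z)\le\delta n/2$, and relabel $\hat z$ optimally.

Let $z'$ keep the wrong labels with $\Lambda_{i,\hat z_i}\ge-\gamma H_{z^0_i,\hat z_i}$ and correct all the others. Then

$$
0\le\ell(\hat z)-\ell(z')\le-\gamma\{\mathcal H(\hat z)-\mathcal H(z')\}+\tfrac\gamma4\{\mathcal H(\hat z)+d_0\},
$$

so

$$
\mathcal H(\hat z)\le2\mathcal H(z')+d_0.\tag{23}
$$

Let $\mathcal B_{a,b}=H_{a,b}\cdot\#\{i\in T_a:\Lambda_{i,b}\ge-\gamma H_{a,b}\}$. By (22), after enlarging $K$, we have $\mathbb E\mathcal B_{a,b}\le Ne^{-(1-K\gamma)I_{a,b}}$.

*Upper bound.* By (23), $d(\hat z)\le2\sum_{a\ne b}\mathcal B_{a,b}+d_0$. By (20) and Lemma 4, the excluded events add $O(d_0)$ to the expectation. Since $\gamma$ is arbitrary, $\mathbb E\,d(\hat z)\le Ne^{-(1-o(1))I}$.

*Lower bound.* Let $\mathcal B'$ be the sum of $\mathcal B_{a,b}$ over the pairs with $I_{a,b}>4I$. For small $\gamma$, $\mathbb E\mathcal B'=O(d_0)$. All other pairs have $H_{a,b}\le KH$, so (23) gives

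$$
\mathcal H(\hat z)\le KH\,d(\hat z)+2\mathcal B'+d_0.
$$

Choose $a,b$ with $I_{a,b}=I$. Put

$$
\nu=\#\{i\in T_a:\Lambda_{i,b}\ge\gamma H_{a,b}\},\qquad k=\big(\min\{\nu,\lfloor\delta n/2\rfloor\}-d(\hat z)\big)_+.
$$

At least $k$ of these $\nu$ subjects are labeled correctly by $\hat z$. Moving $k$ of them to cluster $b$ cannot increase the likelihood. By Lemma 4,

$$
0\ge\gamma kH_{a,b}-\tfrac\gamma4\{\mathcal H(\hat z)+kH_{a,b}+d_0\}.
$$

Hence $kH\le\mathcal H(\hat z)+d_0$, and

$$
\min\{\nu,\lfloor\delta n/2\rfloor\}\le d(\hat z)+k\le K\,d(\hat z)+2\mathcal B'+2d_0.
$$

The outer inequality is trivially true when $d(\hat z)>\delta n/2$, so (20) is not needed here. The left side is at least $\delta\tau\nu/4$. By (22), $\mathbb E\nu\ge\tau Ne^{-(1+K\gamma)I}$, which dominates $d_0$. Taking expectations and letting $\gamma\downarrow0$ gives

$$
\mathbb E\,d(\hat z)/N\ge e^{-(1+o(1))I}\qquad\text{whenever }J=O(NH).\tag{24}
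$$

This completes the proof of Theorem 3. ∎

**Step 7.** If $J=o(NH)$, then Assumptions 1 and 2 hold, and Theorem 2(b) applies.

Otherwise, pass to a subsequence along which $J/(NH)$ has a limit in $(0,\infty]$. If the limit is infinite, then $G/\Gamma\to0$, and $\hat z$ is inconsistent by Theorem 3(b). If it is finite, take $a,b$ with $C_{a,b}=C$. Then $\sigma^2_{a,b}\ge cC$ and $\psi_{a,b}(t)\le\min(Kt,1)\,C$ on $[0,1]$. It follows that $I\le(1-c')C$ for some $c'>0$. By (24), the bound $e^{-(1-o(1))C}$ fails. This proves Corollary 2. ∎
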